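\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb,enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nil}{\mathcal{N}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the discount factors allowed by\\ spectral value iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral value iteration for a transition matrix $P$ on $N$ states is known to converge for discount factors $\alpha<N^{-1/2}$. Contrary to a claim of Maran, this assumption cannot be dropped. We find what should replace it when the basis consists of leading eigenvectors of a symmetric polynomial in $P$ and $P^T$. In degree $2m$ or $2m+1$ the best possible condition is $\alpha<N^{-1/(2m+2)}$, up to a factor depending only on $m$. For a fixed discount factor, the least degree that guarantees convergence is $(\log N)^{1+o(1)}$.
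\end{abstract}

\section{Introduction}

The article \cite{Liu} evaluates a policy in an MDP with $N$ states by running value iteration on the span of $K$ orthonormal vectors, the columns of a matrix $U_K$, which are computed from the transition matrix $P$ by a spectral method. Its guarantee, as quoted in \cite{Maran}, covers the discount factors $\alpha<1/\sqrt N$. The note \cite{Maran} claims convergence for all $\alpha<1$, on the strength of the identity $\rho(U_K^TPU_K)=\rho(P)$ for the spectral radius. For $K<N$ the identity and the claim are both false, as one sees from an example of Tsitsiklis and Van Roy \cite{TVR}:
$$P=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad U_1=\frac1{\sqrt5}\begin{pmatrix}1\\2\end{pmatrix},\qquad U_1^TPU_1=\frac65 .$$

Neither this example nor the argument of \cite{Maran} uses the spectral origin of the basis, so one may still hope that a good spectral basis makes the assumption unnecessary. Such a basis is usually obtained by symmetrizing $P$ and keeping the leading eigenvectors, see \cite{Liu2}. Common symmetrizations are $P+P^T$ \cite{Wu}, $PP^T$ \cite{BGP} and $PP^T+P^TP$ \cite{SP}. We consider all symmetric polynomials in $P$ and $P^T$, and ask for convergence on every chain and for every $K$. We prove the following.
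\begin{itemize}
\item An explicit polynomial of degree $2m$ gives convergence whenever
$$\alpha<N^{-1/(2m+2)}$$
(Proposition \ref{upper}). For $m=1$ this shows that singular vectors allow $\alpha<N^{-1/4}$.
\item No polynomial of degree at most $2m+1$ improves this range by more than a factor depending on $m$. In fact a single chain with positive transition probabilities defeats all such polynomials at once, so it does not help to tune the coefficients to the chain. This is our main result (Theorem \ref{main}).
\item For fixed $\alpha$, degree $\log N/\log(1/\alpha)$ is enough, and degree of order $\log N/(\log\log N)^3$ is necessary (Theorem \ref{growing}).
\end{itemize}
For instance, with $N=10^8$ the range $\alpha<10^{-4}$ becomes $\alpha<10^{-2}$ in degree $2$, and $\alpha=0.95$ is covered in degree $358$.

The closest earlier work we know is that of Ghosh and Bellemare \cite{GB} on temporal difference learning. They give spectral criteria for stability, point out that singular vectors of $P$ and leading eigenvectors of $P+P^T$ can violate them, and propose stable alternatives such as Schur bases. They do not obtain thresholds in terms of $N$, nor a statement covering all symmetrizations. Our positive result adapts a Lyapunov argument that is standard in model reduction \cite{PS,RP}. The lower bounds on the degree are, to our knowledge, new. They concern polynomial symmetrizations only, and say nothing about Schur bases, state aggregation or weighted projections.

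\section{Spectral radius of a compression}

We collect here the linear algebra that we need. The spectral radius $\rho(A)$ is the largest modulus of an eigenvalue of $A$, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. We write $\nil$ for the space of strictly upper triangular matrices in $\CC^{n\times n}$.

\begin{defin}
A \emph{symmetrization} is a real polynomial $s(x,y)$ in two noncommuting variables which is unchanged when every word is reversed and the letters $x,y$ are exchanged. It is \emph{balanced} if each of its words contains $x$ and $y$ equally often. For a square matrix $A$ we form the Hermitian matrix $s[A]:=s(A,A^*)$, and for $\tau\in\R$ we put
$$\rho_{s,\tau}(A):=\rho(\Pi A\Pi),$$
where $\Pi$ is the orthogonal projection on the span of the eigenvectors of $s[A]$ with eigenvalue larger than $\tau$.
\end{defin}

This quantity is invariant under unitary similarity of $A$. If $w>0$ and $s_w(x,y):=s(wx,wy)$, then for every square matrix $A'$
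\begin{equation}\label{sum}
\rho_{s,\tau}(wA\oplus A')\ \ge\ \rho_{s,\tau}(wA)\ =\ w\,\rho_{s_w,\tau}(A).
\end{equation}
Hence it is enough to find bad direct summands of stochastic matrices. The next proposition supplies them, using the familiar device of representing signs by pairs of states.

\begin{prop}\label{embed}
Let $A\in\R^{p\times p}$, and let $\nu_1,\dots,\nu_p$ be positive integers with
$$\sum_j|a_{ij}|\sqrt{\nu_j/\nu_i}\le1\qquad\text{for all }i.$$
For every $N>2\sum_i\nu_i$ there is a row-stochastic $P\in\R^{N\times N}$, of rank at most $2p+1$, which is orthogonally similar to $A\oplus A'$ for some $A'$.
\end{prop}
\begin{proof}
Choose disjoint sets $I_1,\dots,I_p\subset\{1,\dots,N-1\}$ with $|I_i|=2\nu_i$. Let the $i$-th column of $Q\in\R^{N\times p}$ be $(2\nu_i)^{-1/2}$ on one half of $I_i$, the opposite number on the other half, and $0$ elsewhere. With absolute values taken entrywise, the matrix
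$$P_0:=QAQ^T+|Q|\,|A|\,|Q|^T$$
is nonnegative. Its rows indexed by $I_i$ have sum $\sum_j|a_{ij}|\sqrt{\nu_j/\nu_i}\le1$, and the rows outside these sets vanish. So $b:=\one-P_0\one$ is nonnegative and constant on each $I_i$, and $P:=P_0+be_N^T$ is stochastic. We have $Q^TQ=I$, while $Q^T|Q|$, $Q^Tb$ and $Q^Te_N$ vanish. Therefore $PQ=QA$ and $P^TQ=QA^T$.
\end{proof}

For a generic nilpotent matrix, the identity claimed in \cite{Maran} can hold for all truncations of a basis only in a trivial way.

\begin{prop}\label{rigid}
Let $T\in\nil$ have $t_{ij}\ne0$ for all $i<j$. Let $u_1,\dots,u_n$ be an orthonormal basis of $\CC^n$ and $U_k:=[u_1,\dots,u_k]$. If $\rho(U_k^*TU_k)=0$ for every $k$, then each $u_k$ is a multiple of a coordinate vector.
\end{prop}
\begin{proof}
The case $n=1$ is trivial. For $n\ge2$ put $v:=u_n$. By Cramer's rule in the basis $u_1,\dots,u_n$,
$$v^*(I-zT)^{-1}v=\frac{\det(I-zU_{n-1}^*TU_{n-1})}{\det(I-zT)}=1,$$
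so $v^*T^jv=0$ for all $j\ge1$. Let $v_a$ and $v_b$ be the first and the last nonzero entry of $v$. If $a<b$, then
$$v^*T^{b-a}v=\bar v_av_b\,t_{a,a+1}\cdots t_{b-1,b}\ne0 .$$
Thus $v$ is a multiple of $e_a$. The remaining vectors satisfy the hypothesis for the matrix obtained from $T$ by deleting row and column $a$, and we conclude by induction.
\end{proof}

The next proposition is the source of the exponent in our main result: a polynomial of low degree cannot single out the coordinate basis. The bound on the degree is sharp, as $T^{n-1}(T^*)^{n-1}$ shows.

\begin{prop}\label{degree}
Let $n\ge2$ and let $f$ be a polynomial of degree at most $2n-3$ in four noncommuting variables. If $f(T,T^*,E,E^*)$ is diagonal for all $T\in\nil$ and $E\in\CC^{n\times n}$, then it is a multiple of the identity for all such $T,E$.
\end{prop}
\begin{proof}
Write $F:=f(X,Y,E,E')$. A polynomial in complex variables $\zeta_i,\zeta_i'$ that vanishes whenever $\zeta_i'=\bar\zeta_i$ for all $i$ is zero. Hence
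\begin{equation}\label{diag}
F\text{ is diagonal for all }X\in\nil,\ Y\in\nil^T,\ E,E'\in\CC^{n\times n}.
\end{equation}

We first show that, for any nilpotent $X,Y$ and any $E,E'$, every $X$-invariant subspace is $F$-invariant. Such a subspace belongs to a complete flag of $X$-invariant subspaces, and $f$ commutes with simultaneous similarities. So it suffices to show that $F$ is upper triangular when $X\in\nil$. Write $Y=RY_0R^{-1}$ with $Y_0\in\nil^T$. By continuity we may assume $R=R_+R_-$ with $R_+$ upper and $R_-$ lower triangular, since these products are dense. Then $R_+^{-1}XR_+\in\nil$ and $R_+^{-1}YR_+\in\nil^T$. By \eqref{diag}, $R_+^{-1}FR_+$ is diagonal, so $F$ is upper triangular.

Now let $X\in\nil$ and $Y\in\nil^T$, and suppose that $x_{k,k+1}=0$ for some $k$. Then $X^{n-1}=0$, so $X$ has at least two Jordan blocks. Take a Jordan basis $(v_{a,i})$, where $a$ labels the block, $Xv_{a,i}=v_{a,i-1}$ and $v_{a,0}=0$. The spaces $V_{a,i}:=\operatorname{span}(v_{a,1},\dots,v_{a,i})$ are $X$-invariant, hence
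$$Fv_{a,i}\in\gamma_{a,i}v_{a,i}+V_{a,i-1},$$
where the $\gamma_{a,i}$ are the eigenvalues of $F$. For $a\ne b$ the space
$$V_{a,i-1}+V_{b,j-1}+\CC\,(v_{a,i}+v_{b,j})$$
is also $X$-invariant, which forces $\gamma_{a,i}=\gamma_{b,j}$. So all eigenvalues of the diagonal matrix $F$ coincide. Reversing the order of the coordinates exchanges the roles of $X$ and $Y$ in \eqref{diag}, so the same holds if $y_{k+1,k}=0$ for some $k$.

Consequently each difference $F_{ii}-F_{jj}$, as a polynomial in the entries of $X\in\nil$, $Y\in\nil^T$, $E$ and $E'$, is divisible by $\prod_{k=1}^{n-1}x_{k,k+1}\,y_{k+1,k}$. This product has degree $2n-2$, so the difference is zero.
\end{proof}

To avoid any reliance on multiple eigenvalues, we use two classical facts on polynomial identities, see \cite[Lemma 1.4.3 and Section 3.2]{Rowen}. The second is a standard consequence of Amitsur's theorem that generic $k\times k$ matrices generate a division algebra of degree $k$.

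\begin{thm}\label{PI}
Let $s$ be a polynomial in two noncommuting variables, and let $X,Y$ be $k\times k$ matrices whose entries are independent indeterminates.
\begin{enumerate}[(i)]
\item If $s\ne0$ and $\deg s<2k$, then $s(X,Y)\neq0$.
\item If $s(X,Y)\ne0$, then $\det s(X,Y)\ne0$. Over the field of rational functions in the entries, the characteristic polynomial of $s(X,Y)$ is a power $\chi^e$ of a polynomial $\chi$ without repeated roots.
\end{enumerate}
\end{thm}

Bre\v sar and Vol\v ci\v c \cite{BV} use such facts to produce values with distinct eigenvalues in all sufficiently large sizes. We need the following variant, in a smaller size.

\begin{prop}\label{simple}
Let $s$ be a nonconstant symmetrization of degree $d\le2n-3$. The discriminant of the characteristic polynomial of $s[A]$ is a nonzero polynomial, of degree at most $dn(n-1)$, in the real and imaginary parts of the entries of $A\in\CC^{n\times n}$.
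\end{prop}
\begin{proof}
We may assume $s(0,0)=0$. By Theorem \ref{PI} with $k=n-1$, there are complex matrices $X_0,Y_0$ of size $n-1$ with $s(X_0,Y_0)$ invertible. Then $0$ is a simple eigenvalue of $s(X_0\oplus0,Y_0\oplus0)$. So $s(X,Y)$ has a simple eigenvalue on a nonempty open set of pairs of size $n$, which forces $e=1$ for $k=n$. The discriminant is therefore a nonzero polynomial in $(X,Y)$, and it remains nonzero on the set $Y=X^*$. Finally, it has degree $n(n-1)$ in the entries of $s(X,Y)$.
\end{proof}

The last proposition serves for degrees that grow with $N$, and is not needed for Theorem \ref{main}. Let $J\in\R^{L\times L}$ be the shift, $Je_i=e_{i+1}$ for $i<L$ and $Je_L=0$. The \emph{symbol} of $s$ is the real trigonometric polynomial $\sigma(\theta):=s(e^{i\theta},e^{-i\theta})$.

\begin{prop}\label{shift}
Let $s$ be a symmetrization with symbol $\sigma$.
\begin{enumerate}[(i)]
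\item Suppose that $\sigma$ is constant, that no word of $s$ contains the same letter more than $b$ times, and that $L=2b+\ell+1$ with $\ell\ge1$. Then there is a real unit vector $u$ such that $u$ and $Ju$ lie in the same eigenspace of $s[J]$, and $u^TJu=1-1/\ell$.
\item There is an absolute constant $C\ge 100$ with the following property. If $\sigma$ is not constant, $d\ge\max(2,\deg s)$ and $L=8\lceil Cd\log^3d\rceil$, then $\rho_{s,\tau}(J)>1/4$ for some $\tau$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $S:=s[J]$, and $\hat v(\theta):=\sum_jv_je^{ij\theta}$ for $v\in\CC^L$. If no letter occurs more than $b$ times in a word of $s$, and the first $b$ and last $b$ entries of $v$ vanish, then no word moves an entry of $v$ past the ends. In this case
\begin{equation}\label{bulk}
\widehat{Sv}=\sigma\hat v .
\end{equation}

(i) By \eqref{bulk}, the vectors $e_{b+1},\dots,e_{b+\ell+1}$ lie in one eigenspace of $S$. Take $u:=\ell^{-1/2}(e_{b+1}+\dots+e_{b+\ell})$.

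(ii) We will find a leading eigenspace of dimension at most $L/8$ that almost contains a vector together with its first $L/2$ shifts. All implied constants below are absolute.

\emph{The subspace.} Choose $\tau$ such that the subset $\Omega:=\{\sigma>\tau\}$ of the circle has length $\pi/8$. It consists of at most $2d$ arcs. Let $\Pi=UU^T$, with $U\in\R^{L\times K}$ and $U^TU=I$, project on the eigenvectors of $S$ with eigenvalue larger than $\tau$. If $J$ is replaced by the cyclic shift, $S$ changes in at most $2d$ columns and its eigenvalues become $\sigma(2\pi j/L)$. Therefore
$$K\le (L/16+2d)+2d\le L/8 .$$

\emph{A good frequency.} Write $\sigma(\theta)-\tau=a\,e^{-id'\theta}\prod_{j=1}^{2d'}(e^{i\theta}-z_j)$ with $1\le d'\le d$ and $z_j\ne0$. Remove from $\Omega$ the points within $1/(20d)$ of some $\arg z_j$. What is left has length at least $\pi/8-1/5>1/6$. Since $|e^{i\theta}-z_j|\ge\operatorname{dist}(\theta,\arg z_j)/\pi$, the integral of $|e^{i\theta}-z_j|^{-1}$ over it is $O(\log d)$. So there is $\theta_0\in\Omega$ with
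$$D:=d+\sum_j|e^{i\theta_0}-z_j|^{-1}=O(d\log d).$$
The affine function $g(\lambda):=1-(\lambda-\tau)/(\sigma(\theta_0)-\tau)$ is at least $1$ for $\lambda\le\tau$. From the product formula and the inequality $|\prod_j(1+\epsilon_j)-1|\le\exp(\sum_j|\epsilon_j|)-1$ we get
\begin{equation}\label{growth}
|g(\sigma(\theta_0+\phi))|\le e^{D|\phi|}-1\qquad(|\phi|\le\pi).
\end{equation}

\emph{A test function.} Let $t:=\lceil40\log L\rceil$, choose an integer $h$ with $20D\le2^h<40D$, and define
$$\psi(\theta_0+\phi):=\prod_{j=0}^h\Big(\frac{1+e^{i2^j\phi}}2\Big)^{t2^{h-j}} .$$
This is a polynomial in $e^{i\theta}$ of degree $t(h+1)2^h=O(d\log^2d\,\log L)$. If $C$ is large enough, then $\deg\psi+2dt<L/2$. We have $\psi(\theta_0)=1$ and $|\psi|\le1$. For $\pi2^{-j-1}\le|\phi|\le\pi2^{-j}$ with $0\le j\le h$, the $j$-th factor gives
$$|\psi(\theta_0+\phi)|\le2^{-t2^{h-j}/2}\le e^{-t2^h|\phi|/10}.$$
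By \eqref{growth}, for $|\phi|\ge\pi2^{-h-1}$ we get $|g(\sigma)^t\psi|\le e^{-t2^h|\phi|/20}\le e^{-t/20}$. For smaller $|\phi|$ we have $|g(\sigma)|\le e^{\pi/40}-1\le e^{-1/20}$. Thus $|g(\sigma)^t\psi|\le L^{-2}$ everywhere.

\emph{Conclusion.} Let $v\in\CC^L$ be given by $\hat v=e^{i(dt+1)\theta}\psi$, so that $\|v\|\ge L^{-1/2}|\hat v(\theta_0)|=L^{-1/2}$. For $0\le j\le L/2$, the vector $J^jv$ has the same norm as $v$, and its first $dt$ and last $dt$ entries vanish. Applying \eqref{bulk} to the symmetrization $g(s)^t$ and using Parseval's identity,
$$\|(I-\Pi)J^jv\|\le\|g(S)^tJ^jv\|\le L^{-2}.$$
By induction $\|(\Pi J)^jv-J^jv\|\le jL^{-2}$, hence $\|(\Pi J)^{L/2}v\|\ge\|v\|/2$. It follows that $K\ge1$ and that the contraction $B:=U^TJU$ satisfies $\|B^{L/2-1}\|\ge1/2$. Suppose that $\rho(B)\le1/4$. Then for $|z|=1/2$
$$\|(zI-B)^{-1}\|\le\frac{\|zI-B\|^{K-1}}{|\det(zI-B)|}\le6^K,$$
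and Cauchy's formula gives $\|B^{L/2-1}\|\le2^{-L/2}6^{L/8}=(3/8)^{L/8}<1/2$, a contradiction.
\end{proof}

\section{Results on the spectral value iteration algorithm}

We keep the notation of \cite{Liu,Maran}, omitting the policy, which is fixed.
\begin{itemize}
\item $P\in\R^{N\times N}$ is the row-stochastic transition matrix, $\underline c\in\R^N$ is the cost vector, and $\alpha\in(0,1)$.
\item $U_K=[u_1,\dots,u_K]\in\R^{N\times K}$ has orthonormal columns.
\item The algorithm is
\begin{equation}\label{alg}
\tilde V^{(0)}=0,\qquad \tilde V^{(k+1)}=U_K^T\underline c+\alpha\,U_K^TPU_K\tilde V^{(k)} .
\end{equation}
\item An \emph{$s$-basis} is an orthonormal basis $u_1,\dots,u_N$ of eigenvectors of $s[P]$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.
\item A symmetrization $s$ is \emph{safe} for $(N,\alpha)$ if \eqref{alg} converges for every $P$ on $N$ states, every $s$-basis, every $K$ and every $\underline c$. Its coefficients may depend on $N$ and $\alpha$.
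\end{itemize}

The increments of \eqref{alg} are $(\alpha U_K^TPU_K)^kU_K^T\underline c$, and $U_K^T$ is onto. So the algorithm converges for every cost if and only if
\begin{equation}\label{crit}
\alpha\,\rho(U_K^TPU_K)<1,
\end{equation}
and otherwise it fails to converge for all costs outside a proper subspace. If nothing is assumed about the basis, the range of \cite{Liu} is right within a factor $2$.

\begin{prop}
The iteration \eqref{alg} converges for all $P$, $U_K$ and $\underline c$ if and only if $\alpha<2/(1+\sqrt N)$. The same condition is necessary and sufficient for each of $x+y$ and $xy+yx$ to be safe.
\end{prop}
\begin{proof}
Every eigenvalue of $U_K^TPU_K$ equals $v^*Pv$ for a unit vector $v\in\CC^N$. Let $a:=\one/\sqrt N$, and let $v_j$ be an entry of largest modulus. Then
$$|v^*Pv|\le\|v\|_1\|v\|_\infty=\sqrt N\,\langle|v|,a\rangle\langle|v|,e_j\rangle\le\frac{\sqrt N}4\|a+e_j\|^2=\frac{1+\sqrt N}2 .$$
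Equality holds for $P=\one e_1^T$ and $v$ parallel to $a+e_1$. This $v$ is the leading eigenvector of both $P+P^T$ and $PP^T+P^TP$.
\end{proof}

A truncated Gramian does better.

\begin{prop}\label{upper}
Let $m\ge0$, $r:=N^{1/(2m+2)}$ and
$$G:=\sum_{j=0}^m r^{-2j}P^j(P^T)^j .$$
If the columns of $U_K$ are any orthonormal eigenvectors of $G$, then $\rho(U_K^TPU_K)\le r$. In particular $\sum_{j=0}^m r^{-2j}x^jy^j$ is safe for every $\alpha<N^{-1/(2m+2)}$.
\end{prop}
\begin{proof}
The rows of the stochastic matrix $P^{m+1}$ have norm at most $1$, so $\|P^{m+1}\|^2\le N=r^{2m+2}$. Hence, in the semidefinite order,
$$r^{-2}PGP^T=G-I+N^{-1}P^{m+1}(P^T)^{m+1}\preceq G .$$
Write $GU_K=U_K\Lambda$ and $B:=U_K^TPU_K$. Since $U_K\Lambda U_K^T\preceq G$, we get
$$B\Lambda B^T\preceq U_K^TPGP^TU_K\preceq r^2\Lambda .$$
As $\Lambda\succeq I$, this means that $\|\Lambda^{-1/2}B\Lambda^{1/2}\|\le r$.
\end{proof}

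We now show that no symmetrization of the same degree, or of degree one higher, has a better exponent.

\begin{thm}\label{main}
Let $d\ge1$ and $m:=\lfloor d/2\rfloor$. There is $\kappa_d>0$ such that, for every sufficiently large $N$, some stochastic matrix $P\in\R^{N\times N}$ has the following property. For every nonconstant symmetrization $s$ of degree at most $d$ there is $K<N$ such that $\lambda_K>\lambda_{K+1}$ and, for every $s$-basis,
$$\rho(U_K^TPU_K)>\kappa_d\,N^{1/(2m+2)} .$$
The property holds on a nonempty relatively open set of stochastic matrices, hence for some $P$ with positive entries.
\end{thm}
\begin{proof}
Put $n:=m+2$, so that $d\le2n-3$, and $M:=dn^2$. As coordinates on $\nil\times\CC^{n\times n}$ we use the real and imaginary parts of the entries $t_{ij}$, $i<j$, of the first matrix and of all entries of the second. Let $\Gamma$ be the finite set of pairs $(T,E)$ whose coordinates all lie in $\{1,\dots,M\}$. A polynomial of degree less than $M$ that vanishes on $\Gamma$ is zero.

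\medskip
\emph{Step 1. There is $\delta>0$, depending only on $d$, such that for every integer $q\ge1/\delta$ and every nonconstant symmetrization $s$ of degree at most $d$,}
\begin{equation}\label{step}
\rho_{s,\tau}(T+q^{-n}E)>\delta\qquad\text{for some }(T,E)\in\Gamma\text{ and }\tau\in\R .
\end{equation}

If not, there are integers $q_j\ge j$ and nonconstant symmetrizations $s_j$ of degree at most $d$ such that $\rho_{s_j,\tau}(T+q_j^{-n}E)\le1/j$ for all $(T,E)\in\Gamma$ and all $\tau$. Let $\Delta_j(T,E)$ be the discriminant of the characteristic polynomial of $s_j[T+q_j^{-n}E]$. By Proposition \ref{simple} it is a nonzero polynomial of degree at most $dn(n-1)$, so it does not vanish on all of $\Gamma$. Passing to a subsequence, we may assume that the nonempty set
$$\Gamma':=\{(T,E)\in\Gamma:\ \Delta_j(T,E)\ne0\}$$
does not depend on $j$. Fix one of these polynomials $\Delta_j$ and call it $\Delta$.

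Let $H_j(T,E)$ be the traceless part of $s_j[T+q_j^{-n}E]$, divided by a positive number depending only on $j$, chosen so that $\max_\Gamma\|H_j\|=1$. This is possible because $\Gamma'\ne\emptyset$. Along a further subsequence $H_j\to H$ on $\Gamma$, and $\max_\Gamma\|H\|=1$. Each $H_j$ is the traceless part of $f_j(T,T^*,E,E^*)$ for a noncommutative polynomial $f_j$ of degree at most $d$. The functions on $\Gamma$ of this form make up a finite-dimensional vector space, which is closed. So on $\Gamma$ the limit $H$ is the traceless part of $f(T,T^*,E,E^*)$, for some $f$ of degree at most $d$.

Fix $(T,E)\in\Gamma'$. Let $W_j$ be a unitary matrix whose columns are eigenvectors of $H_j(T,E)$, in order of decreasing eigenvalue. The eigenvalues are distinct, so for each $k$ the first $k$ columns are cut out by some threshold $\tau$. The compression of $T+q_j^{-n}E$ to these columns therefore has spectral radius at most $1/j$. Let $W$ be a limit point of $(W_j)$. By continuity of the spectral radius, $T$ and the columns of $W$ satisfy the hypotheses of Proposition \ref{rigid}. These columns are eigenvectors of $H(T,E)$, so $H(T,E)$ is diagonal.

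Thus the product of $\Delta$ with any off-diagonal entry of $f(T,T^*,E,E^*)$ vanishes on all of $\Gamma$. Its degree is at most $dn(n-1)+d<M$, so it is the zero polynomial. As $\Delta\ne0$, the matrix $f(T,T^*,E,E^*)$ is diagonal for all $T\in\nil$ and all $E$. By Proposition \ref{degree} it is a multiple of the identity. Then $H=0$, a contradiction.

\medskip
\emph{Step 2. Construction of the chain.} Let $q$ be the largest integer with $4n|\Gamma|\,q^{2m+2}<N$, and put $w:=q/(4nM)$. For large $N$ we have $q\ge1/\delta$ and $w\delta\ge\kappa_dN^{1/(2m+2)}\ge1$, with $\kappa_d>0$ depending only on $d$. For a complex matrix $Z$, the real matrix
$$Z_{\R}:=\begin{pmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{pmatrix}$$
is unitarily similar to $Z\oplus\bar Z$. Define
$$A:=\bigoplus_{(T,E)\in\Gamma}w\,(T+q^{-n}E)_{\R},$$
and in each block give the indices $i$ and $n+i$ the weight $\nu=q^{2(n-i)}$. In the condition of Proposition \ref{embed}, the entries coming from position $(i,j)$ are multiplied by $q^{i-j}$. This factor is at most $q^{-1}$ for $T$ and at most $q^{n-1}$ for $E$, so each weighted row sum is at most
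$$w\,n\,(2Mq^{-1}+2Mq^{-n}q^{n-1})=1 .$$
Twice the sum of the weights is at most $4n|\Gamma|q^{2n-2}<N$. Hence there is a stochastic $P\in\R^{N\times N}$ orthogonally similar to $A\oplus A'$. Given $s$, we apply \eqref{step} to $s_w$ and then use \eqref{sum}. This yields a threshold $\tau$ with
\begin{equation}\label{bad}
\rho_{s,\tau}(P)>w\delta .
\end{equation}
Let $K$ be the number of eigenvalues of $s[P]$ above $\tau$. Since $w\delta\ge1=\rho(P)$, we have $0<K<N$. Then $\lambda_K>\lambda_{K+1}$ and $\rho(U_K^TPU_K)=\rho_{s,\tau}(P)$.

\medskip
\emph{Step 3. Openness.} Adding a constant to $s$, or multiplying it by a positive number, does not change the $s$-bases. So we may restrict $s$ to the compact set of symmetrizations of degree at most $d$ with no constant term and with coefficient vector of norm $1$. Increasing $\tau$ slightly, we may assume in \eqref{bad} that it is not an eigenvalue of $s[P]$. Then \eqref{bad} persists for all $(s',P')$ near $(s,P)$. A finite subcover gives one neighbourhood of $P$ that works for every $s$.
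\end{proof}

Together with \eqref{crit}, this shows that for large $N$ the supremum $\alpha_d(N)$ of the discount factors admitting a safe symmetrization of degree at most $d$ satisfies
$$N^{-1/(2\lfloor d/2\rfloor+2)}\ \le\ \alpha_d(N)\ \le\ \kappa_d^{-1}\,N^{-1/(2\lfloor d/2\rfloor+2)} .$$
(A constant $s$ is no better than the others, since every basis is then an $s$-basis.)

The theorem does not prescribe $K$. However, the chain of Step 2 has rank bounded in terms of $d$, and so has $s[P]-s(0,0)I$. If the latter matrix is positive semidefinite, as it is for $PP^T$, $PP^T+P^TP$ and $G$, the gap $\lambda_K>\lambda_{K+1}$ forces $K$ to be at most its rank. In these cases the divergence occurs at a dimension bounded independently of $N$.

The constant $\kappa_d$ comes from a compactness argument, so it does not tell how fast the degree must grow when $\alpha$ is fixed. For that we use the shift.

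\begin{thm}\label{growing}
Fix $\alpha\in(0,1)$, and let $d^*(N,\alpha)$ be the least degree of a safe symmetrization. There is $\kappa(\alpha)>0$ such that for all large $N$
$$\kappa(\alpha)\,\frac{\log N}{(\log\log N)^3}\ \le\ d^*(N,\alpha)\ \le\ \frac{\log N}{\log(1/\alpha)} .$$
For the least degree of a safe balanced symmetrization the same upper bound holds, and the lower bound improves to $\big(\frac12-o(1)\big)\log N/\log(1/\alpha)$.
\end{thm}
\begin{proof}
For the upper bounds take $m=\lfloor\log N/(2\log(1/\alpha))\rfloor$ in Proposition \ref{upper}.

For the lower bounds let $w\ge1$ and suppose that
\begin{equation}\label{room}
N>2L^2w^{2L}.
\end{equation}
The integers $\nu_1:=1$, $\nu_{i+1}:=\lceil w^2\nu_i\rceil$ satisfy $\nu_i\le\sum_{j=0}^{i-1}w^{2j}\le Lw^{2L}$ for $i\le L$. By Proposition \ref{embed}, there is a stochastic $P$ orthogonally similar to $wJ\oplus A'$. We apply Proposition \ref{shift} to $s_w$.

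When part (ii) applies, \eqref{sum} gives $K$ with $\rho(U_K^TPU_K)>w/4$. When part (i) applies, regard $u$ as an eigenvector of $s[P]$, and choose an $s$-basis in which $u=u_K$ comes first among the vectors of its eigenspace. Then $Pu$ is orthogonal to $u_1,\dots,u_{K-1}$, so $w(1-1/\ell)$ is an eigenvalue of $U_K^TPU_K$.

Now let $s$ be safe and $d:=\max(2,\deg s)$. Take $w:=4/\alpha$ and $L:=8\lceil Cd\log^3d\rceil$. One of the two parts applies, part (i) with $b=d$ and $\ell\ge2$, and in both cases \eqref{crit} would fail. So \eqref{room} is false. This means that $d\log^3d$ is at least an absolute constant times $\log N/\log(4/\alpha)$, which gives the first lower bound.

If $s$ is safe and balanced, of degree $d$, then $s_w$ has constant symbol and part (i) applies with $b=d/2$. Fix $\ell\ge2$, and take $w:=\alpha^{-1}(1-1/\ell)^{-1}$ and $L:=d+\ell+1$. Again \eqref{room} must be false, so $d\ge(1-o(1))\log N/(2\log w)$ as $N\to\infty$. Since $\ell$ is arbitrary, the claim follows.
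\end{proof}

Unlike Theorem \ref{main}, this proof uses, when the symbol is constant, that a safe symmetrization has to work for whichever basis is chosen in a multiple eigenspace. We do not know whether the factor $(\log\log N)^3$ can be removed.

We end with the speed of convergence, which \cite{Maran} asserts to be that of ordinary value iteration. By Gelfand's formula, the asymptotic rate of \eqref{alg} for the worst cost is $\alpha\rho(U_K^TPU_K)$, and this need not equal $\alpha$. In the setting of Proposition \ref{upper} we have $I\preceq\Lambda\preceq(m+1)NI$, so for $\alpha<N^{-1/(2m+2)}$ the limit $\tilde V$ satisfies
$$\|\tilde V^{(k)}-\tilde V\|\le\sqrt{(m+1)N}\,\big(\alpha N^{1/(2m+2)}\big)^k\,\|\tilde V\| .$$
By Theorem \ref{main}, no symmetrization of degree at most $2m+1$ guarantees a rate better than $\alpha N^{1/(2m+2)}$ by more than a factor depending on $m$.

\end{document}
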